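# Adapting to an Unknown Log-Concave Elliptical Generator in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We sample from a log-concave elliptical density on $\mathbb R^p$, $p\ge2$, whose location, scatter and generator are all unknown. We construct an estimator from $O(\log n)$ convex programs. For $n\ge Cp^2$ and every generator, smooth or not, its error is, with probability 0.9, within a universal constant of the minimax error when that generator is known. This holds for location and shape jointly in Hellinger loss, and for shape in affine-invariant Frobenius loss. One more convex program gives a density estimator with the minimax squared Hellinger risk $n^{-4/5}+\min(1,p^2/n)$, without logarithmic factors. Up to logarithmic factors, the Hellinger upper bounds persist when the Euclidean norm is replaced by any known norm.

## 1 Results

The working notes [Notes] fit a log-concave generator with $\mu$ and $\Sigma$ held fixed, and ask what happens when these are also estimated. The joint likelihood is not concave. We avoid it by learning the radial quantiles first, as differences of optimal values of convex programs.

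### 1.1 Major

1. For every log-concave generator $g$ and all $p\ge2$, $n\ge Cp^2$, a polynomial-time estimator of location and shape has squared Hellinger loss $O(p^2/n)$ with probability 0.9. Its squared shape error is $O(p^2/(n\mathcal J_g(p^2/n)))$, where $\mathcal J_g$ is a truncated information (Theorem 7).

2. For every such $g$, neither bound can be improved by an estimator that knows $g$ (Theorem 9).

3. For $p\ge2$, the minimax squared Hellinger risk over log-concave elliptical densities has order $n^{-4/5}+\min(1,p^2/n)$, and it is attained in polynomial time (Theorem 11).

### 1.2 Minor

1. For any known norm, the Hellinger upper bounds in items 1 and 3 hold with $p^2$ replaced by $p^2\log^2n$ and $p^2\log^3n$ respectively (Theorem 15).

2. We do not analyze the joint MLE, and we do not claim a sharp rate for the location on its own.

## 2 Introduction

### 2.1 Notation

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, are positive and universal. We write $d_H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$, and $\mathrm{KL}$ for Kullback–Leibler divergence, so that $d_H^2\le \mathrm{KL}$. The Frobenius norm is $\|\cdot\|_F$. Derivatives of concave functions are right derivatives. Throughout, $p\ge2$.

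### 2.2 Elliptical Density

Let $\|\cdot\|$ be a norm on $\mathbb R^p$ with unit ball $K$. Scale Lebesgue measure so that $K$ has volume one. A *generator* is a non-increasing, upper semi-continuous, log-concave function $g$ on $[0,\infty)$ for which $h(r)=pr^{p-1}g(r)$ is a density. For $\theta=(A,b)$ with $A\succ0$, put
$$r_\theta(x)=\|Ax-b\|,\qquad f_{\theta,g}(x)=g(r_\theta(x)).$$
When $\det A=1$ and the norm is Euclidean, this is the general log-concave elliptical density, with $\mu=A^{-1}b$ and shape $\Sigma=A^{-2}$. The norm is Euclidean in Sections 6 and 7, and arbitrary elsewhere.

The data have density $f_0=f_{\theta_0,g}$. We write $Z=A_0X-b_0$ and $R=\|Z\|$, so $R\sim h$.

### 2.3 Identifiability

The condition $\det A=1$ removes the scale ambiguity between $A$ and $g$. We optimize over its convex relaxation
$$\Theta=\{(A,b):A\succ0,\ \det A\ge1\}\subset\mathbb R^d,\qquad d=p(p+3)/2.$$
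To *normalize* $\theta\in\Theta$ is to divide it by $(\det A)^{1/p}$. This cannot increase $r_\theta$. Shapes are compared in the Riemannian metric $d_S(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$.

### 2.4 Earlier Work

The closest work is Xu and Samworth [2021]. They obtain the rate $n^{-4/5}$ when $\theta_0$ is known. For unknown $\theta_0$ they plug in the sample mean and covariance, which gives a worst-case bound of $p^{3/2}/n^{1/2}$, and $n^{-4/5}+p^3/n$ for smooth generators, up to logarithmic factors.

Adaptation to an elliptical generator goes back to Bickel [1982], in fixed dimension and with finite Fisher information. For a univariate center of symmetry, Kao et al. [2024] and Compton and Valiant [2025] adapt to irregular densities, up to logarithmic factors.

Our first step uses a program akin to the conditional minimum volume ellipsoid of Gotoh and Takeda [2008]. Other borrowed tools are credited where they appear.

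## 3 Log-Concavity

Define
$$\bar F(t)=\mathbb P(R>t),\quad Q=\bar F^{-1},\quad r_0=Q(1/2),\quad I=h\circ Q,\quad \lambda=h/\bar F,\quad \psi=-(\log g)'.$$
We set $\psi=\infty$ beyond the support of $g$.

**Lemma 1.** *For $t$ in the interior of the support of $h$:*

1. *If $0<u\le v\le3/4$, then $(u/v)I(v)\le I(u)\le4I(v)$. Also $I(u)\ge\min(u,1-u)\|h\|_\infty$ on $(0,1)$.*
2. *$\bar F(t+x)\le\bar F(t)e^{-\lambda(t)x}$ for all real $x$, and $\bar F(xt)\le\bar F(t)^x$ for $x\ge1$.*
3. *If $t\ge r_0$, then $|\psi(t)-(p-1)/t|=|(\log h)'(t)|\le\lambda(t)$.*
4. *$th(t)\le p$, $\|h\|_\infty\le2p/r_0$ and $g(0)\le(e^3/r_0)^p$. Hence $\mathbb E(r_0/R)^k\lesssim1$ for $k\in\{1,2\}$ with $k<p$.*

*Proof.* The derivative $I'=-(\log h)'\circ Q$ is non-increasing, so $I$ is concave and non-negative. This gives claim 1. Claim 2 follows from the concavity of $\log\bar F$ and $\bar F(0)=1$.

Bound $\log h$ by its tangent at $t$, and integrate on either side of $t$. This gives $-h/\bar F\le(\log h)'\le h/(1-\bar F)$, and hence claim 3.

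Monotonicity gives $t^pg(t)\le1$, so $th(t)\le p$ and $\|h\|_\infty\le2I(1/2)\le2p/r_0$. By claim 3, $r_0\psi(r_0)\le3p$, so $g(0)\le e^{3p}g(r_0)\le(e^3/r_0)^p$. Thus $\mathbb P(R\le xr_0)\le(e^3x)^p$, which bounds the moments. □

**Definition** For $0<\alpha\le1/4$, the *truncated information* is
$$\mathcal J_g(\alpha)=1+\int_\alpha^{1/2}\Big(\frac{Q(u)I(u)}{pu}\Big)^2du.$$

### 3.1 Quantile Grids

Given $\alpha\le1/4$, choose $N$ with $2^N\alpha\in(1/8,1/4]$, and put $\alpha_j=2^{N-j}\alpha$. An *$\alpha$-grid* is a sequence $t_0,\dots,t_{N+1}$ with $0.9\alpha_j\le\bar F(t_j)\le1.1\alpha_j$. For $0\le j\le N$, set
$$\sigma_j=\min(t_{j+1}-t_j,\ t_j/p),\qquad \rho_j(r)=(r-t_j)_+/\sigma_j.\tag{1}$$
Sums over $j$ run from $0$ to $N$.

**Lemma 2.** *For any $\alpha$-grid:*

1. *$r_0\le t_0\lesssim r_0$, and $t_j/t_i\lesssim1+j-i$ for $i\le j$.*
2. *On $[t_j-c\sigma_j,t_{j+1}]$ we have $h(r)\asymp h(t_j)$ and $\lambda(r)+p/r\asymp1/\sigma_j$. In particular, $\psi\lesssim1/\sigma_j$ on $[0,t_{j+1}]$, and $\sigma_0\asymp r_0/p$.*
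3. *If $\Psi(r)=\sum_j\sigma_j^{-1}\mathbf 1\{r>t_j-\sigma_j\}$, then $\mathbb E[\Psi(R)^2R^{2k}]\lesssim\sum_j\alpha_jt_j^{2k}/\sigma_j^2$ for $k=0,1$.*
4. *$\sum_j\alpha_jt_j^2/\sigma_j^2\asymp p^2\mathcal J_g(\alpha)\asymp p^2\mathcal J_g(\alpha/2)$.*

*Proof.* By Lemma 1(2), $t/s\le\log\bar F(t)/\log\bar F(s)$ for $s\le t$. This proves claim 1.

If $u\le1/2$ and $u\asymp\alpha_j$, the same inequality gives $Q(u)\asymp t_j$, and Lemma 1(1) gives $I(u)\asymp I(\alpha_j)$. Since $Q'=-1/I$, we get $t_{j+1}-t_j\asymp1/\lambda(t_j)$. Claims 2 and 4 follow, with Lemma 1(2) controlling $\bar F$ to the left of $t_j$.

Lemma 1(2) also gives $\mathbb E[R^{2k};R>t_j-\sigma_j]\lesssim\alpha_jt_j^{2k}$. Put $x_j=\sqrt{\alpha_j}\,t_j^k/\sigma_j$. Expanding the square in claim 3 bounds it by a constant times
$$\sum_{i\le j}x_ix_j2^{-(j-i)/2}(1+j-i)\lesssim\sum_jx_j^2.\qquad\square$$

## 4 Algorithm

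We use three independent samples of size $n$. Let $m$ be a multiple of 200 with $C_0p^2\le m\le n/4$, where $C_0$ is a large universal constant. Put $\alpha=m/n$.

**Step 1.** On the first sample, define
$$S_k=\min_{\theta\in\Theta}\ \{\text{sum of the $k$ largest among } r_\theta(X_1),\dots,r_\theta(X_n)\}.$$
For $0\le j\le N+1$ and $k=n\alpha_j$, put
$$t_j=\frac{S_{1.01k}-S_k}{0.01k}.$$
If these numbers are not positive and increasing, return any fixed answer.

**Step 2.** On the second sample, with $\rho_j$ as in (1), minimize
$$W(\theta)=\sum_{i=1}^n\sum_j\rho_j(r_\theta(X_i))$$
over $\Theta$, to additive accuracy one. Normalize the solution and call it $\hat\theta$.

**Step 3.** On the third sample, put $Y_i=r_{\hat\theta}(X_i)$. Let $\hat g$ maximize $\sum_i\log g(Y_i)$ over generators, to additive accuracy one.

**Note 1:** Steps 1 and 2 are convex programs in $d$ variables. Step 3 is the convex program in $n$ variables of [Notes, Section 4].

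**Note 2:** Relative accuracy $n^{-4}$ in $S_k$ will suffice. The first two objectives control $\max_ir_\theta(X_i)$, which bounds their sublevel sets. In Step 3, the values $\log g(Y_i)$ are bounded above by $-p\log Y_i$, and then below by comparison with the uniform generator. The ellipsoid method therefore runs in time polynomial in $n$, $p$ and the encoding length of the input. A non-Euclidean norm is specified by an evaluation oracle and bounds on its ratio to the Euclidean norm.

## 5 Quantile Bounds

For $\theta\in\Theta$, the set $\{r_\theta\le t\}$ has volume at most $t^p$. Since $g$ is non-increasing,
$$\mathbb P(r_\theta(X)>t)\ge\bar F(t).\tag{2}$$
Thus $\theta_0$ minimizes all radial quantiles at once, which is why Step 1 needs no pilot estimator.

The next lemma is an empirical form of (2), in the spirit of Campi and Garatti [2011]. The proof combines the thinning of Clarkson and Shor [1989] with the blocking of Bousquet et al. [2020].

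**Lemma 3.** *Let $\xi\in(0,1/2)$ and $u=\bar F(t)$. With probability at least $1-\exp(C_\xi d-\xi^2nu/8)$, every $\theta\in\Theta$ has more than $(1-\xi)nu$ indices $i$ with $r_\theta(X_i)>t$. Here $C_\xi$ depends only on $\xi$.*

*Proof.* Let $E$ be the failure event. Form a set $S$ by retaining each index independently with probability $q=\xi/2$. Call $S$ feasible if some $\theta\in\Theta$ satisfies $r_\theta(X_i)\le t$ for all $i\in S$. Given data in $E$, the probability of feasibility is at least
$$(1-q)^{(1-\xi)nu}\ge e^{-q(1-\xi/2)nu}.$$

For feasible $S$, let $\theta(S)$ be the feasible point of least Euclidean length. Apply Helly's theorem to the constraints together with the set of strictly shorter points of $\Theta$. It shows that at most $d$ constraints already determine $\theta(S)$.

Let $L=\lceil8/\xi\rceil$. We may assume $n\ge Ld$, since otherwise the bound is trivial. Split the indices into $Ld$ blocks of size at most $2n/(Ld)$. If $S$ is feasible, then $\theta(S)=\theta(S\cap B)$ for some union $B$ of $d$ blocks.

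Fix $B$, and condition on its data and retained indices. At least $(1-\xi/4)n$ indices lie outside $B$. By (2), each of them independently is retained and violates $\theta(S\cap B)$ with probability at least $qu$. Therefore
$$\mathbb P(E)\,e^{-q(1-\xi/2)nu}\le\binom{Ld}{d}e^{-q(1-\xi/4)nu}.\qquad\square$$

**Proposition 4.** *Step 1 returns an $\alpha$-grid with probability at least $1-Ce^{-cm}$.*

*Proof.* Fix a small universal $\xi$ and an integer $k\in[m/2,0.26n]$. Put $u=k/n$ and $s=u/I(u)$.

Apply Lemma 3, with parameter $\xi/2$, at the levels $(i+\xi k)/n$ for $1\le i\le k$. If $C_0$ is large, then outside probability $Ce^{-ck}$ the $i$th largest radius exceeds $Q((i+\xi k)/n)$, for all these $i$ and all $\theta$. Lemma 1(1) gives $-Q'(v)\lesssim s/v$ for $v\le2u$. Hence
$$S_k\ge n\int_0^uQ(v+2\xi u)\,dv\ge n\int_0^uQ-C\xi\log(1/\xi)\,ks,$$
where $C$ does not depend on $\xi$.

Taking $\theta=\theta_0$ gives $S_k\le kQ(u)+\sum_i(R_i-Q(u))_+$. The right side has mean $n\int_0^uQ$, and each summand exceeds $x$ with probability at most $ue^{-x/s}$. By Bernstein's inequality, $S_k\le n\int_0^uQ+\xi ks$ outside probability $e^{-ck}$.

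Sum the failure probabilities over $k$. On the remaining event, $t_j$ is within $C\xi\log(1/\xi)\alpha_j/I(\alpha_j)$ of the interval $[Q(1.01\alpha_j),Q(\alpha_j)]$. For small $\xi$, Lemma 1(1) then places $t_j$ in $[Q(1.1\alpha_j),Q(0.9\alpha_j)]$. Since $S_k\lesssim nr_0$ and $s\gtrsim r_0/(np)$, a relative error of $n^{-4}$ in $S_k$ does not affect this conclusion. □

## 6 Location and Scatter

The norm is now Euclidean, so $Z=RU$ with $U$ uniform on the sphere and independent of $R$. For normalized $\theta$, the polar decomposition gives
$$r_\theta(X)=\|TZ\|=:R',\qquad Tz=Mz+a,\quad M=\mathrm{Id}+G\succ0,\quad\det M=1.$$
Moreover $d_S(\Sigma,\Sigma_0)=2\|\log M\|_F$. Fix an $\alpha$-grid and define
$$\delta(r)^2=\frac{r^2\|G\|_F^2}{p^2}+\frac{\|a\|^2}p,\qquad\delta_j=\delta(t_j),\qquad D(T)=\sum_j\frac{\alpha_j\delta_j^2}{\sigma_j^2}.$$
Call $T$ *close* if $D(T)\le c_1\alpha$, where $c_1$ is a sufficiently small universal constant. A close map satisfies
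$$\delta_j\le\sqrt{c_1\alpha/\alpha_j}\;\sigma_j,\qquad\|G\|_F+\sqrt p\,\|a\|/r_0\lesssim\sqrt{c_1},\qquad0\le\operatorname{tr}G\lesssim\|G\|_F^2.\tag{3}$$
The last bound uses $\log\det M=0$. In particular, $R/2\le R'\le2R$ whenever $R\ge r_0/2$.

### 6.1 Perturbation Bounds

We use a standard consequence of hypercontractivity on the sphere: for polynomials in $U$ of degree at most two, the sub-exponential and $L^2$ norms are equivalent, uniformly in $p$.

**Lemma 5.** *Let $T$ be close, and put $P_r=\|T(rU)\|^2-r^2$.*

1. *$\mathbb EP_r\lesssim p\,\delta(r)^2$ for all $r$. For $s\ge r_0/2$, the variable $Y_s=s^{-1}\sup_{r\le2s}|P_r|$ has sub-exponential norm $\lesssim\delta(s)$.*
2. *$\mathbb P(\|T(rU)\|\ge r+c\,\delta(r))\ge c$ for all $r$.*
3. *$\mathbb E\|T(rU)\|-r\gtrsim p\,\delta(r)^2/r$ for $r\ge r_0$.*

*Proof.* For symmetric $H$,
$$\mathbb E\,U^\top HU=\frac{\operatorname{tr}H}p,\qquad\mathbb E(U^\top HU)^2=\frac{2\|H\|_F^2+(\operatorname{tr}H)^2}{p(p+2)}.$$
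Claim 1 follows by applying these formulas and (3) to the terms of
$$P_r=r^2U^\top(2G+G^2)U+2r(Ma)^\top U+\|a\|^2.\tag{4}$$

Let $V=rGU+a$ and $L=U^\top V$, so that $\|T(rU)\|\ge r+L$. The variable $L$ has non-negative mean and variance $\asymp\delta(r)^2$. Equivalence of moments gives $\mathbb E(L-\mathbb EL)_+\gtrsim\delta(r)$, and the Paley–Zygmund inequality gives claim 2.

For $r\ge r_0$, the identity $\|T(rU)\|^2=(r+L)^2+\|V\|^2-L^2$ yields
$$\|T(rU)\|\ge r+L+\frac{\|V\|^2-L^2}{4r}.$$
Here $\mathbb E\|V\|^2=p\,\delta(r)^2$. By (3) and $p\ge2$, also $\mathbb EL^2\le\frac23p\,\delta(r)^2$. This proves claim 3. □

A small perturbation can move mass outside the support of $g$. We obtain a finite divergence by replacing the tail of $g$.

**Lemma 6.** *There is a generator $\bar g$, depending only on $g$ and the grid, such that every close $T$ satisfies*
$$\mathrm{KL}\big(\mathrm{law}(TZ)\,\big\|\,\bar g(\|\cdot\|)\big)\lesssim\alpha.$$

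*Proof.* Let $t=t_N$. Let $\phi=-\log g$ on $[0,t]$, and continue $\phi$ linearly with slope $\lambda(t)+(p-1)/t$. By Lemma 1(3), $\phi$ is convex and non-decreasing. For $r>t$,
$$pr^{p-1}e^{-\phi(r)}\le h(t)e^{-\lambda(t)(r-t)},\qquad\phi(r)+\log g(r)\le2\lambda(t)(r-t).$$
Thus $e^{-\phi(\|\cdot\|)}$ has mass at most one. Normalize it to get $\bar g$. Since $\lambda(t)\mathbb E(R-t)_+\le\bar F(t)$, the divergence is at most $2\bar F(t)+\mathbb E[\phi(R')-\phi(R)]$. By Taylor's formula,
$$\mathbb E[\phi(R')-\phi(R)]\le\mathbb E[\phi'(R)(R'-R)]+\int_{(0,t]}B(s)\,d\phi'(s),$$
where $B(s)=\mathbb E[\,|R'-s|;\ s\text{ lies between }R\text{ and }R'\,]$. We show that both terms are $\lesssim D(T)$.

Since $R'-R\le P_R/(2R)$, the first term is $\lesssim\mathbb E[\phi'(R)\,p\,\delta(R)^2/R]$. By Lemma 1(4), the range $R\le t_0$ contributes $\lesssim p^2\delta_0^2/r_0^2\lesssim D(T)$. By Lemma 2(2), the range $(t_j,t_{j+1}]$ contributes $\lesssim\alpha_j\delta_j^2/\sigma_j^2$. By Lemma 1(2), the bound with $j=N$ also covers the whole range $R>t$.

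For the second term, the event defining $B(s)$ implies $R\le2\max(s,r_0)$. It also implies that $|R-s|$ and $|R'-s|$ are at most $|R'-R|\le|P_R|/s$. Put $c_2=e^{-3}/4$, and consider three ranges.

* If $s\in[t_j,t_{j+1}]$, then $h(r)\le h(s)e^{\lambda(s)|r-s|}$ for all $r$, and $\lambda(s)\delta(s)\lesssim\sqrt{c_1}$. So $B(s)\le2h(s)\mathbb E[Y_s^2e^{\lambda(s)Y_s}]\lesssim\alpha_j\delta_j^2/\sigma_j$.
* If $c_2r_0\le s\le t_0$, then $B(s)\lesssim\|h\|_\infty\mathbb EY_{t_0}^2\lesssim p\,\delta_0^2/r_0$.
* If $s<c_2r_0$, then $|R'-R|\le Cp\,\delta_0\le c_2r_0$ on the event. Lemma 1(4) gives $h\lesssim1/(pr_0)$ on $[0,2c_2r_0]$. So again $B(s)\lesssim p\,\delta_0^2/r_0$.

The measure $d\phi'$ gives mass $\lesssim1/\sigma_j$ to $[t_j,t_{j+1}]$, and mass $\lesssim p/r_0$ to $(0,t_0]$. Summing completes the proof. □

### 6.2 Upper Bound

**Theorem 7.** *Let the norm be Euclidean, $p\ge2$, and $C_0p^2\le m\le n/4$. For every generator $g$, outside an event of probability at most $C\min\{p/\sqrt m,\ e^{-c\sqrt m/\log n}\}$, Step 1 returns a grid, the map associated with $\hat\theta$ is close, and*
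$$d_H^2(f_{\hat\theta,g},f_{\theta_0,g})\lesssim\frac mn,\qquad d_S^2(\hat\Sigma,\Sigma_0)\lesssim\frac m{n\,\mathcal J_g(m/n)}.$$
*In particular, a universal choice $m\asymp p^2$ gives both bounds with probability 0.9 whenever $n\ge Cp^2$.*

*Proof.* Condition on a grid supplied by Proposition 4. Define
$$\ell_T(Z)=\sum_j\mathbf 1\{R>t_j-\sigma_j\}\big(\rho_j(R')-\rho_j(R)\big).$$
The indicators delete only non-negative terms, so $W(\theta)-W(\theta_0)\ge\sum_i\ell_T(Z_i)$.

We first bound the mean of the $j$th summand for close $T$. On $\{R>t_j\}$ the summand is at least $(R'-R)/\sigma_j$. By Lemma 5(3), this event contributes $\gtrsim\alpha_jp\,\delta_j^2/(t_j\sigma_j)$. On $\{R\le t_j\}$ the summand is non-negative. By Lemma 5(2), the range $[t_j-c\delta_j,t_j]$ contributes $\gtrsim h(t_j)\delta_j^2/\sigma_j$. Adding these and using Lemma 2(2),
$$\mathbb E\ell_T\gtrsim D(T).\tag{5}$$

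Next, let $\Gamma=\sup_{T\text{ close}}|\sum_i(\ell_T(Z_i)-\mathbb E\ell_T)|$. Given $R$, the loss $\ell_T$ is a function of $P_R$ that vanishes at zero and has Lipschitz constant $\Psi(R)/R$ on the relevant range. It is zero if $R\le r_0/2$. Apply symmetrization and the contraction principle, and then Cauchy–Schwarz to each term of (4). With Lemma 2(3), this gives
$$\mathbb E\Gamma\lesssim\sqrt n\Big(\sup\|G\|_F\,(\mathbb E\Psi^2R^2)^{1/2}+\sup\|a\|\,(\mathbb E\Psi^2)^{1/2}\Big)\lesssim p\sqrt m.$$
For any fixed $c_3>0$, Markov's inequality now gives $\mathbb P(\Gamma>c_3m)\lesssim p/\sqrt m$.

For the exponential bound we use Adamczak [2008, Theorem 4]:
$$\mathbb P(\Gamma>2\mathbb E\Gamma+x)\le e^{-cx^2/v}+3e^{-cx/B}.$$
Here $v$ is the largest variance of the sum, and $B$ is the sub-exponential norm of the largest centered envelope over the sample. Lemmas 2(3) and 5(1) give $v\lesssim m$. By (3),
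$$|\ell_T|\lesssim p(1+R/r_0)\sum_j\delta_j/\sigma_j\lesssim p(1+R/r_0),$$
so $B\lesssim p\log n$. For large $C_0$, we obtain $\mathbb P(\Gamma>c_3m)\lesssim e^{-c\sqrt m/\log n}$.

Suppose that the map associated with $\hat\theta$ is not close. Normalize the segment from $\theta_0$ to $\hat\theta$. By convexity, $W\le W(\theta_0)+1$ along the resulting continuous path. Some point on the path has $D(T)=c_1\alpha$, and there (5) forces $\Gamma\ge cc_1m-1$. This event has the stated probability.

Finally, Lemma 6 for $T$ and for the identity gives the Hellinger bound, by the triangle inequality. Lemma 2(4) gives $\|G\|_F^2\mathcal J_g(\alpha)\lesssim D(T)\le\alpha$, which is the shape bound. □

**Remark:** Put $x=p^2/n$. For the Gaussian generator, the squared shape error has order $x$. For $g(r)\propto(1-r^2)_+^\beta$ with fixed $\beta\ge0$, its order is $x^{2/(1+\beta)}$ if $\beta<1$, $x/\log(1/x)$ if $\beta=1$, and $x$ if $\beta>1$. One estimator attains all these rates.

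### 6.3 Lower Bound

**Lemma 8.** *If $T$ is close and $a=0$, then $d_H^2\big(g(\|T\cdot\|),g(\|\cdot\|)\big)\gtrsim D(T)$.*

*Proof.* Let $x=c\|G\|_F/p$. By Lemma 5(2), a constant fraction of directions $u$ have $\|Mu\|\ge1+x$. In these directions, $g(r\|Mu\|)\le g((1+x)r)\le g(r)$.

Let $y_j$ be the integral of $pr^{p-1}\{g(r)-g((1+x)r)\}$ over $[t_j,t_{j+1})$, with the last interval extended to infinity. Grouping radii into these intervals gives $d_H^2\gtrsim\sum_jy_j^2/\alpha_j$. By Lemma 1(2) and (3),
$$\sum_{i\ge j}y_i=\bar F(t_j)-(1+x)^{-p}\bar F((1+x)t_j)\gtrsim\alpha_jxt_j/\sigma_j.$$
The weights $\alpha_j$ are geometric, so Cauchy–Schwarz gives
$$\sum_j\alpha_j^{-1}\Big(\sum_{i\ge j}y_i\Big)^2\lesssim\sum_jy_j^2/\alpha_j.$$
The left side is $\gtrsim D(T)$. □

**Theorem 9.** *Let the norm be Euclidean, $p\ge2$ and $n\ge Cp^2$. Fix any generator $g$. All estimators $\tilde f$ and $\tilde\Sigma$ based on $3n$ observations, even those that use $g$, satisfy*
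$$\sup_\theta\mathbb P_\theta\Big(d_H^2(\tilde f,f_{\theta,g})\ge\frac{cp^2}n\Big)\ge\frac12,\qquad\sup_\theta\mathbb P_\theta\Big(d_S^2(\tilde\Sigma,\Sigma)\ge\frac{cp^2}{n\mathcal J_g(p^2/n)}\Big)\ge\frac12.$$

*Proof.* Take $\alpha=c_4p^2/n$, the grid $t_j=Q(\alpha_j)$, and $\eta^2=c_5\alpha/\mathcal J_g(\alpha)$, with small constants $c_4,c_5$. The traceless symmetric matrices form a space of dimension at least $p^2/2$. Its Frobenius ball of radius $\eta$ therefore contains at least $10^{p^2/2}$ points $H$ separated by $\eta/10$. Use the parameters $\theta_H=(e^{-H},0)$.

The relative map between two such parameters has $\|G\|_F\asymp\eta$, so it is close. Hence distinct parameters are separated by $\gtrsim\eta$ in $d_S$, and by $\gtrsim\sqrt\alpha$ in $d_H$ by Lemma 8.

Lemma 6 with $T=e^H$ gives $\mathrm{KL}(f_{\theta_H,g}\|\bar g(\|\cdot\|))\lesssim\alpha$. The mutual information between a uniformly chosen $H$ and the data is thus at most $Cc_4p^2$. Fano's inequality and Lemma 2(4) finish the proof. □

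## 7 Density Estimation

The radii in Step 3 need not have a log-concave density. We handle this with two published results.

* Kim and Samworth [2016, Theorem 4]: univariate log-concave densities with mean and variance in a fixed small neighborhood of $(0,1)$ have Hellinger bracketing entropy $\lesssim\epsilon^{-1/2}$.
* Wong and Shen [1995, Theorem 1], specialized to a class with this entropy: let $Y_1,\dots,Y_n$ be drawn independently from any density $q$, and let $x\ge Cn^{-2/5}$. Outside probability $4e^{-cnx^2}$, every member $f$ with $d_H(f,q)\ge x$ satisfies $\prod_i(f/q)(Y_i)\le e^{-cnx^2}$.

**Lemma 10.** *Let $Y_1,\dots,Y_n$ be independent with density $q$, and let $\bar h$ be a fixed log-concave density. Suppose that $\hat h$ is a log-concave density whose log-likelihood is at least that of $\bar h$ minus one. Then*
$$\mathbb E\,d_H^2(\hat h,q)\lesssim n^{-4/5}+\kappa,\qquad\kappa=\mathrm{KL}(q\|\bar h).$$

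*Proof.* Standardize so that $\bar h$ has mean zero and variance one. Standardized log-concave densities form a Hellinger-compact set, and Hellinger convergence of log-concave densities implies convergence of moments. So the entropy bound holds for the log-concave densities within a universal distance $\eta$ of $\bar h$.

Join $\bar h$ to $\hat h$ in three stages. First condition $\bar h$ on intervals shrinking to the common support. Then pass through the normalized geometric means on that support. Finally condition $\hat h$ on expanding intervals. This path is Hellinger-continuous and consists of log-concave densities. By Hölder's inequality, its likelihood never drops below the smaller endpoint likelihood.

Let $C(n^{-2/5}+\sqrt\kappa)\le x\le\eta$. If $d_H(\hat h,\bar h)\ge x$, some point of the path is at distance exactly $x$ from $\bar h$, and hence at least $x/2$ from $q$. With $V=\sum_i\log(q/\bar h)(Y_i)$, we obtain
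$$\mathbb P(d_H(\hat h,\bar h)\ge x)\le4e^{-cnx^2}+\mathbb P(V\ge cnx^2-1).$$
Since $\mathbb Ee^{-V}\le1$, we have $\mathbb EV_+\le n\kappa+1$. Integrate in $x^2$, and use $d_H^2\lesssim\min(d_H,\eta)^2$. □

**Theorem 11.** *For $p\ge2$, the minimax squared Hellinger risk over log-concave elliptical densities on $\mathbb R^p$ is*
$$\asymp n^{-4/5}+\min(1,p^2/n).$$
*It is attained by the polynomial-time estimator $f_{\hat\theta,\hat g}$, with $m$ the least multiple of 200 above $C_0(p^2+n^{1/5})$. If $m>n/4$, any fixed density attains it.*

*Proof.* The failure probability in Theorem 7 is $O(1/n)$. Condition on success, and let $q$ be the density of the $Y_i$. By Lemma 6 and data processing, $\bar h(r)=pr^{p-1}\bar g(r)$ satisfies $\mathrm{KL}(q\|\bar h)\lesssim m/n$. So Lemma 10 applies to $\hat h(r)=pr^{p-1}\hat g(r)$. The upper bound now follows from
$$d_H(f_{\hat\theta,\hat g},f_0)\le d_H(\hat h,h)+d_H(f_{\hat\theta,g},f_0)\le d_H(\hat h,q)+2d_H(f_{\hat\theta,g},f_0).$$

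Theorem 9 and monotonicity of the risk in $n$ give the lower bound $\min(1,p^2/n)$.

For the other term, take $g_0(r)\propto e^{-r^2/2}$. Its radial density $h_0$ is $\asymp1$ on $[\sqrt p,\sqrt p+1]$. Divide this interval into $k\asymp n^{1/5}$ equal parts. On the $i$th part choose a smooth bump $b_i$ with
$$\int b_ih_0=0,\qquad\int b_i^2\asymp k^{-5},\qquad|b_i^{(l)}|\le ck^{l-2}\quad(l=0,1,2).$$
For $\omega\in\{0,1\}^k$, the function $g_0(1+\sum_i\omega_ib_i)$ is a generator. Each coordinate of $\omega$ contributes $\asymp k^{-5}$ to the squared Hellinger distance. Assouad's lemma gives risk $\gtrsim k^{-4}$. □

## 8 General Norms

The norm is now arbitrary. For normalized $\theta$, we still have $r_\theta(X)=\|TZ\|$, where $Tz=Mz+a$ preserves volume. The moment bounds of Lemma 5 are no longer available, so we use rearrangement instead.

Write $R=\|z\|$ and $R'=\|Tz\|$, and define
$$\Lambda(s,u)=\min(s,u)^p-\mathrm{vol}\{R\le s,\ R'\le u\}\ge0.$$
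Let $F_1,F_2$ be non-increasing functions that vanish at infinity, with $F_1(R)F_2(R)$ integrable. The layer-cake formula gives
$$\int F_1(R)\{F_2(R)-F_2(R')\}\,dz=\iint\Lambda(s,u)\,dF_1(s)\,dF_2(u)\ge0.\tag{6}$$
For $F_1=F_2=F$, the left side equals $\frac12\int\{F(R)-F(R')\}^2$. Define
$$\chi_s(w)=\frac1w\int_{-w}^ws^{-p}\Lambda(s,se^\tau)\,d\tau.$$
The integrand decreases as $\tau$ moves away from zero. So $\chi_s(w)$ is non-increasing in $w$, while $w\chi_s(w)$ is non-decreasing. Let $F_{s,w}(r)$ equal one for $r\le s$, vanish for $r\ge se^w$, and be linear in $\log r$ in between.

**Lemma 12.** *For $s\le t$ and all $w$, we have $\chi_t(w)\le\chi_s(w)$. If also $w\le1/p$, then*
$$\chi_s(w)\lesssim(t/s)^2\chi_t(w),\qquad\int\{F_{s,w}(R)-F_{s,w}(R')\}^2\lesssim s^p\chi_s(w).$$

*Proof.* By Anderson [1955], the overlap of two symmetric convex sets decreases as one is translated along a ray from the origin. After rescaling by $s$, the translation in $s^{-p}\Lambda(s,se^\tau)$ is $a/s$. Hence this quantity is non-increasing in $s$, which proves the first claim.

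Let $\omega(M,a)$ be the $L^2$ distance between $F_{1,w}(\|Mz+a\|)$ and $F_{1,w}(\|z\|)$. The integral in the statement is $s^p\omega(M,a/s)^2$. By (6) and monotonicity,
$$\chi_{se^w}(w)\lesssim\omega(M,a/s)^2\lesssim\chi_s(w).\tag{7}$$
For the lower bound, restrict the first variable in (6) to the middle third of the ramp.

The function $\omega$ is subadditive under composition, invariant under inversion, and even in $a$. Since $(M,a)\circ(M,-a)^{-1}=(\mathrm{Id},2a)$, we get $\omega(\mathrm{Id},2a)\le2\omega(M,a)$. Anderson's theorem shows that $\omega(\mathrm{Id},xa)$ is non-decreasing in $x\ge0$. Thus, for $x\ge1$,
$$\omega(M,xa)\le\omega(M,a)+\omega(\mathrm{Id},(x-1)a)\le(x+2)\,\omega(M,a).$$
Combine this with (7) at the radii $se^{-w}$ and $t$. □

For an $\alpha$-grid, set
$$w_j=\sigma_j/t_j,\qquad v_j=\alpha_j/(pw_j),\qquad e_j(T)=v_j\chi_{t_j}(w_j).$$
By Lemma 2(2), $v_j\asymp\bar F(t)+t^pg(t)$ for $t\in[t_j,t_{j+1}]$.

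**Lemma 13.** *$\int(\sqrt{g(R)}-\sqrt{g(R')})^2\lesssim\alpha+\sum_je_j(T)$.*

*Proof.* Cut $(0,t_{N+1}]$ into cells $[s,se^w]$ with $w\le1/p$. Take $w=1/p$ below $t_0$, and $w\asymp w_j$ inside $[t_j,t_{j+1}]$. By Lemma 2(2), $\log g$ is $(C/w)$-Lipschitz in $\log r$ on each cell.

Suppose $R\wedge R'<t_N$. Either $R$ and $R'$ lie in the same or adjacent cells, or the cell following $R\wedge R'$ is crossed completely. In both cases,
$$\big(\sqrt{g(R)}-\sqrt{g(R')}\big)^2\lesssim\sum_{\rm cells}g(s)\{F_{s,w}(R)-F_{s,w}(R')\}^2.$$
The region $R\wedge R'\ge t_N$ contributes at most $2\bar F(t_N)\lesssim\alpha$ to the integral.

Now $g(s)s^p$ is comparable to the $h$-mass of the cell divided by $pw$. By Lemma 12, the cells in $[t_j,t_{j+1}]$ contribute $\lesssim e_j$. Those below $t_0$ contribute $\lesssim e_0\int(t_0/r)^2h(r)\,dr$, which is $\lesssim e_0$ for $p\ge3$.

For $p=2$, treat $(0,t_0]$ as one cell, with ramp $(1-r/t_0)_+$. Its increments are bounded by a constant times $\sum(s/t_0)|F_{s,w}(R)-F_{s,w}(R')|$, summed over the former cells. Minkowski's inequality and Lemma 12 again bound its contribution by $Ce_0$. □

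**Lemma 14.** *There is a universal $\gamma>0$ such that $\ell_j=\rho_j(\|TZ\|)-\rho_j(\|Z\|)$ satisfies $\mathbb Ee^{-\gamma\ell_j/2}\le e^{-ce_j(T)}$ for every volume-preserving affine $T$.*

*Proof.* We first claim that $\psi\ge1/(L\sigma_j)$ beyond $t_j+L\sigma_j$, for a large universal $L$. Otherwise $\psi<1/(L\sigma_j)$ on $[t_j,t_j+L\sigma_j]$. Then $h\ge h(t_j)/e$ on this interval, so $\lambda(t_j)\le e/(L\sigma_j)$. Lemma 1(3) now gives $\lambda(t_j)+p/t_j\lesssim1/(L\sigma_j)$, which contradicts Lemma 2(2).

Split $\rho_j$ into $\rho^{(1)}=\rho_j\wedge L$ and $\rho^{(2)}=(\rho_j-L)_+$, and split $\ell_j$ accordingly. Define
$$\Xi_l=\int_{[t_{j+1},8t_j]}\int_{|\log(u/s)|\le w_j/2}\Lambda(s,u)\,d\rho^{(l)}(u)\,(-dg(s)),\qquad l=1,2.$$
The measure $\nu(ds)=-s^p\,dg(s)$ satisfies $\nu[t,\infty)=\bar F(t)+t^pg(t)\le2\bar F(t/2)$. By Lemma 1(2), $\nu[t_{j+1},8t_j]\gtrsim v_j$. Also $u\ge t_j$ throughout the integral. Lemma 12 therefore gives $\Xi_1+\Xi_2\gtrsim e_j$.

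Let $\gamma\le1/(2L)$. By the first claim, $F_1=ge^{\gamma\rho^{(2)}}$ decreases to zero, and $-dF_1\ge-\frac12e^{\gamma\rho^{(2)}}dg$. Applying (6) with $F_2=e^{-\gamma\rho^{(2)}}$ gives
$$\mathbb Ee^{-\gamma\ell^{(2)}}\le1-c\gamma\Xi_2.$$

For the bounded part, (6) gives $\mathbb E\ell^{(1)}\ge\Xi_1$. Write $g=g\wedge g(t_j)+(g-g(t_j))_+$. By (6), the first part contributes non-negatively to $\mathbb E\ell^{(1)}$. Where the second part is positive, $0\le\ell^{(1)}\le L$. Hence
$$\mathbb E(\ell^{(1)})^2\le g(t_j)\int(\ell^{(1)})^2dz+L\,\mathbb E\ell^{(1)}\le Ce_j+L\,\mathbb E\ell^{(1)}.$$
The last step uses (6) on $[t_j,t_j+L\sigma_j]^2$ and the monotonicity of $\chi$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb Ee^{-\gamma\ell^{(1)}}\le1-\gamma\Xi_1/2+C\gamma^2e_j.$$
Combine the two exponential bounds by Cauchy–Schwarz, and take $\gamma$ small. □

**Theorem 15.** *Let $\|\cdot\|$ be any known norm on $\mathbb R^p$, $p\ge2$, and let $n\ge Cp^2\log^2n$. Take $m$ to be the least multiple of 200 above $C_0p^2\log n$. For every generator, with probability at least $1-C/n$,*
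$$d_H^2(f_{\hat\theta,g},f_0)\le\epsilon:=C_1p^2\log^2n/n,$$
*where $C_1$ is universal. A trimmed version of Step 3 gives, in polynomial time, a density $\hat f$, not necessarily log-concave, with*
$$\mathbb E\,d_H^2(\hat f,f_0)\lesssim n^{-4/5}+p^2\log^3n/n.$$

*Proof.* Condition on a grid, and let $\hat T$ be the map associated with $\hat\theta$. For an affine map write $|T|=\sup_{\|z\|\le nr_0}\|Tz\|$.

We first bound $|\hat T|$. Outside probability $n2^{-n}$, all $R_i\le nr_0$. The function $\sum_j\rho_j$ has Lipschitz constant $\lesssim np/r_0$. So $W(\hat\theta)\le W(\theta_0)+1$ implies $\max_i\|\hat TZ_i\|\lesssim n^4r_0$.

A linear functional of dual norm one exceeds $1/p$ on at least one eighth of $K$. To see this, shrink its positive half of $K$ by the factor $1-1/p$ towards a maximizer. Since $Z$ is a $\nu$-mixture of uniform laws on the sets $sK$, and $\nu[r_0,\infty)\ge1/2$, the functional has standard deviation $\gtrsim r_0/p$ at $Z$. By log-concavity, its density is $\lesssim p/r_0$.

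It follows that, outside probability $C/n$, each of $Z_1,\dots,Z_{p+1}$ is at distance at least $r_0n^{-3}$ from the affine span of the others. Barycentric coordinates then give $|\hat T|\le n^Cr_0$.

The volume-preserving maps with this bound have a net of radius $\zeta=r_0n^{-5}$ and size $n^{Cp^2}$, consisting of such maps. By Lemma 14 and a union bound, outside probability $1/n$ every net point satisfies
$$\sum_i\ell_j(Z_i)\ge cne_j(T)-Cp^2\log n\quad\text{for all }j.$$
The net point $T$ nearest to $\hat T$ has $\sum_{i,j}\ell_j(Z_i)\le2$. Hence $\sum_je_j(T)\lesssim p^2\log^2n/n$, and Lemma 13 bounds its Hellinger error. Moreover,
$$\int\{g(\|z\|)-g(\|z\|+\zeta)\}\,dz\le p\zeta\,\mathbb E\|Z\|^{-1}\lesssim n^{-4}.$$
By monotonicity of $g$ and Cauchy–Schwarz, replacing $T$ by $\hat T$ lowers the Hellinger affinity by at most $Cn^{-2}+2^{-n/2}$. This proves the first claim.

For the second claim, condition on the first. Let $q$ be the density of the $Y_i$, so that $d_H^2(q,h)\le\epsilon$. Let $y_-$ and $y_+$ be the $k$th smallest and $k$th largest of the $Y_i$, where $k=\lceil20n\epsilon\rceil$. Let $\hat h$ be the ordinary log-concave MLE, to additive accuracy one, of the observations strictly between them. Put $\hat f(x)=\hat h(r)/(pr^{p-1})$ with $r=r_{\hat\theta}(x)$.

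Outside probability $C/n$, each discarded tail has $q$-mass in $[10\epsilon,C\epsilon]$, and therefore $h$-mass at least $\epsilon$. By Lemma 1(1), $h\ge\epsilon\|h\|_\infty$ on $[y_-,y_+]$.

We also have $q\le\epsilon^{-2}\|h\|_\infty$ on this interval. Indeed, the distribution function $F_q$ is log-concave by Prékopa's theorem, so $q/F_q$ is non-increasing. A violation would force $q\ge5\|h\|_\infty/\epsilon$ on $\{5\epsilon\le F_q\le10\epsilon\}$. That set would have $q$-mass $5\epsilon$ and $h$-mass at most $\epsilon^2$, contradicting $d_H^2(q,h)\le\epsilon$.

Thus $q/h\le n^3$ on $[y_-,y_+]$. Let $\tilde q$ and $\tilde h$ be the conditional densities on this interval. The standard bound $\mathrm{KL}\lesssim(1+\log\sup\tilde q/\tilde h)\,d_H^2$ gives $\mathrm{KL}(\tilde q\|\tilde h)\lesssim\epsilon\log n$. Given $y_\pm$, the retained observations form an independent sample from $\tilde q$. Lemma 10 and the triangle inequality complete the proof. □

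## References

R. Adamczak. A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electronic Journal of Probability*, 13:1000–1034, 2008.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proceedings of the American Mathematical Society*, 6:170–176, 1955.

P. J. Bickel. On adaptive estimation. *The Annals of Statistics*, 10:647–671, 1982.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *Conference on Learning Theory*, 2020.

M. C. Campi and S. Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. *Journal of Optimization Theory and Applications*, 148:257–280, 2011.

K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

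S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. *arXiv preprint*, 2025.

J. Gotoh and A. Takeda. Conditional minimum volume ellipsoid with application to multiclass discrimination. *Computational Optimization and Applications*, 41:27–51, 2008.

Y.-C. Kao, M. Xu, and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. In *Conference on Learning Theory*, 2024.

A. K. H. Kim and R. J. Samworth. Global rates of convergence in log-concave density estimation. *The Annals of Statistics*, 44:2756–2779, 2016.

[Notes] Untitled working notes on elliptical log-concave density estimation (the source manuscript for this paper).

W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *The Annals of Statistics*, 23:339–362, 1995.

M. Xu and R. J. Samworth. High-dimensional nonparametric density estimation via symmetry and shape constraints. *The Annals of Statistics*, 49:650–672, 2021. arXiv:1903.06092.
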